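# A short proof of the polynomial-time learnability of hierarchical logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Krishna Rao's theorem that hierarchical logic programs with bounded parameters are polynomial-time learnable over regular background knowledge. The proof treats a program as a word. When constructors are written in prefix notation, the useful part of a program consists of boundedly many fixed symbols and boundedly many substrings of terms computed from the examples. This observation gives both the learning algorithm and a sample size logarithmic in the size of the examples.

The original statement needs one correction: the bound on dependent sets must apply to all the arguments of an example together. This is automatic if some constructor has arity at least two, and it holds whenever the original proof is valid. Without it, the statement is false unless P = PSPACE.

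## 1. Introduction

Krishna Rao [4] studied the learning of logic programs that may call previously learned functions. For instance, when list concatenation `app` is known, reversal is defined by

```
rev([ ], [ ]) ←
rev([X|Xs], app(Ys,[X])) ← rev(Xs,Ys)
```

This program is *hierarchical*: the terms in a body come from the head. The main result of [4], its Theorem 2, says that hierarchical programs over regular background knowledge are polynomial-time learnable. The number of clauses, their length and the number of variable occurrences in a head are bounded by arbitrary constants.

These bounds do not limit the size of constructor terms, so the main task is to reduce the possible programs to a list of polynomial size. In [4] this is done by counting the trees that unify with a given atom modulo the background equations. We instead cut the text of a clause at every symbol that is not a constructor. There are boundedly many cuts, and neither substitution nor evaluation changes the text between two of them. The learner can therefore copy that text from terms it computes from the examples.

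We prove the theorem for all values of the parameters, with the correction stated in the abstract. The correction changes nothing for lists, trees or numerals, and so affects no example in [4]. It matters only for certain signatures in which all constructors have arity at most one. For those we do not prove the statement as printed, and we show that it would imply P = PSPACE.

### 1.1. Related works

The scheme of listing candidate programs and testing them bottom-up is due to Miyano, Shinohara and Shinohara [7, 8]. They treated hereditary elementary formal systems, whose arguments are strings, and the idea of building patterns from substrings of examples comes from that setting. Yamamoto [11] added equational background knowledge, and Krishna Rao [3, 4] enlarged the class and introduced dependent sets. We keep this scheme and these sets. Our observation is that the string argument applies directly to whole programs over terms, defined functions included. The probability estimate is the compression argument of Littlestone and Warmuth [6, 2].

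Later work, such as [5, 10], treats related classes in models with queries. We know of no later proof of the theorem of [4].

Sections 2 and 3 fix the setting. Section 4 shows how to test a program, and Section 5 how to find one. Section 6 compares the two proofs and justifies the correction; the main proof does not depend on it. Section 7 concludes.

## 2. Preliminaries

Function symbols are divided into a set $\Gamma$ of *constructors* and a finite set $\Delta$ of *defined symbols*. A *constructor term* is built from constructors and variables, and $\mathcal T(\Gamma)$ is the set of ground constructor terms. The size $|t|$ of a term is its number of symbols, and each symbol counts as one unit of input. The size $|A|$ of an atom is the largest size of an argument. An atom is *over* a set $D$ if all its arguments lie in $D$. We fix a target predicate $c$ and write $B(c)$ for the set of its atoms over $\mathcal T(\Gamma)$.

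**Definition 1.** A *program* is a finite set of definite clauses. The *length* of a clause is the sum of $\max(1,\mathrm{arity}(f))$ over all occurrences of predicate and defined symbols $f$ in it.

A program $P$ defines the *concept* $M(P)\cap B(c)$, with $M(P)$ as in Section 4. An *example* of a concept is an atom of $B(c)$ labelled positive or negative according to membership. A program is *consistent* with a sequence of examples if its concept agrees with every label.

**Definition 2.** A class of programs is *polynomial-time learnable* if both of the following tasks can be solved for an unknown target program in the class.

1. *Fitting.* Given examples of the target, find a consistent program in the class in deterministic polynomial time.
2. *PAC learning* (see [9]). Given $n$, given $\varepsilon,\delta\in(0,1)$, and given independent examples from an arbitrary distribution on atoms of size at most $n$, output a program in the class in time polynomial in $n,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, its error under the distribution must be at most $\varepsilon$.

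The proof in [4] treats the first task. We treat both.

## 3. Background knowledge

As in [4], the background knowledge $\mathcal B$ is a fixed confluent and terminating rewrite system in which every left-hand side is a defined symbol applied to constructor terms. If the normal form of a ground term $t$ lies in $\mathcal T(\Gamma)$, we call it the *value* $[t]$ of $t$. Thus, for $s\in\mathcal T(\Gamma)$, the statement $\mathcal B\models t=s$ means $[t]=s$. No rule applies at a constructor, so

$$[g(t_1,\dots,t_j)]=g([t_1],\dots,[t_j])\qquad(g\in\Gamma),\tag{1}$$

and each side exists exactly when the other does.

**Definition 3.** The defined symbols are partitioned as $\Delta_1\uplus\Delta_2$. Consider the true equations

$$[f(s_1,\dots,s_j)]=s,\qquad s_1,\dots,s_j,s\in\mathcal T(\Gamma).\tag{2}$$

Each $f\in\Delta_1$ is *increasing*: in (2), $|s_i|\le |s|$ for all $i$. It is *polynomial-time solvable* if all the tuples satisfying (2) can be listed in polynomial time from $s$.

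Each $f\in\Delta_2$ is *decreasing*: in (2), $|s|\le|s_i|$ for some $i$. It is *polynomial-time solvable* if $s$, or the fact that there is none, can be computed in polynomial time from the tuple.

**Definition 4.** A set $D\subseteq\mathcal T(\Gamma)$ is *closed* if, whenever (2) holds,

- (D1) $f\in\Gamma\cup\Delta_1$ and $s\in D$ imply $s_1,\dots,s_j\in D$;
- (D2) $f\in\Delta_2$ and $s_1,\dots,s_j\in D$ imply $s\in D$.

The *dependent set* $D(t)$ is the least closed set containing $t$. For $A\in B(c)$, let $D(A)$ be the least closed set containing the arguments of $A$.

**Definition 5.** $\mathcal B$ is *regular* if its defined symbols are polynomial-time solvable and $|D(t)|$ is polynomially bounded in $|t|$. It is *jointly regular* if, in addition, $|D(A)|$ is polynomially bounded in $|A|$ for $A\in B(c)$.

**Lemma 1.** *The members of $D(A)$ have size at most $|A|$. If $\mathcal B$ is jointly regular, then $D(A)$ is computable in polynomial time.*

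**Proof.** The terms of size at most $|A|$ form a closed set. To compute $D(A)$, start from the arguments of $A$ and apply (D1) and (D2) until nothing is added. There are at most $|D(A)|+1$ rounds, each with polynomially many calls to the solvers. □

The next lemma only relates our hypothesis to that of [4].

**Lemma 2.** *A regular $\mathcal B$ is jointly regular in each of the following cases:*

- (a) *some constructor has arity at least two;*
- (b) *unions of dependent sets are closed, as they are when all symbols in $\Delta_2$ are unary;*
- (c) *$\Gamma$ consists of finitely many constants and at most one unary symbol.*

**Proof.** Let $A=c(t_1,\dots,t_h)$, where we may assume $h\ge1$. In case (a), nesting that constructor gives a term $t$ of size $O(|A|)$ with every $t_i$ as a subterm, and $D(A)\subseteq D(t)$. In case (b), $D(A)=\bigcup_iD(t_i)$. In case (c), there are only $O(|A|)$ terms of size at most $|A|$. □

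In Sections 4 and 5, $\mathcal B$ is jointly regular and $k,l,m$ are fixed.

## 4. Hierarchical programs

**Definition 6.** A clause is *hierarchical* if

- (a) all arguments of defined symbols are constructor terms;
- (b) all defined symbols in the head belong to $\Delta_1$;
- (c) every argument of a body atom is either a constructor term occurring in the head, or a symbol of $\Delta_2$ applied to such terms.

The class $\mathrm{Hier}(\mathcal B,k,l,m)$ consists of the programs with at most $k$ clauses, each of them hierarchical, of length at most $l$, and with at most $m$ variable occurrences in its head.

**Definition 7.** Let $\theta$ map the variables of a clause $C$ into $\mathcal T(\Gamma)$. If all arguments of the atoms of $C\theta$ have values, replacing them by their values gives an *instance* $[C\theta]$ of $C$. A *proof tree* from $P$ is a finite tree of atoms in which each node and its children are the head and body of an instance of a clause of $P$. The set of roots of proof trees is $M(P)$.

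This is the semantics of [4] in tree form: a computation step there replaces the head of an instance by its body. As in the proofs of [4], unifiers bind variables to ground constructor terms.

**Lemma 3.** *Let $C$ be hierarchical and $D$ closed. If the head of an instance $[C\theta]$ is over $D$, then $t\theta$ has a value in $D$ for every term $t$ occurring in $C$. In particular, every atom in a proof tree of $A$ from a hierarchical program is over $D(A)$.*

**Proof.** The claim holds by assumption for the arguments of the head. Suppose it holds for a term $f(t_1,\dots,t_j)$ in the head. Each $t_i\theta$ has a value, by (1) if $f\in\Gamma$ and by Definition 6(a) if $f\in\Delta_1$. These values lie in $D$ by (D1). This covers all terms in the head.

Any other term is an argument of a body atom, formed by applying a symbol of $\Delta_2$ to constructor terms of the head. It has a value because the instance exists, and (D2) puts this value in $D$. The last assertion follows by descending from the root. □

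**Lemma 4.** *Given $P\in\mathrm{Hier}(\mathcal B,k,l,m)$ and $A\in B(c)$, one can decide in polynomial time whether $A\in M(P)$.*

**Proof.** For each clause, try the at most $|D(A)|^m$ substitutions into $D(A)$. Evaluate its terms from the inside out, and discard the substitution if some term has no value in $D(A)$. For a symbol of $\Delta_1$, such a value is found by running its solver on each member of $D(A)$.

By Lemma 3, the resulting list contains every instance that can occur in a proof tree of $A$. Repeatedly accept the head of a listed instance whose body atoms have all been accepted, until nothing changes. Then $A\in M(P)$ exactly when $A$ has been accepted. □

## 5. Polynomial-time learnability

We write a program as a word. Constructors are written in prefix notation, without brackets or commas. Predicate and defined symbols keep their brackets and commas, and each clause ends with a full stop. Every letter other than a constructor is a *mark*. A *run* is a maximal nonempty block of consecutive constructors. A run need not be a term.

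**Example 1.** The recursive clause for reversal is written as follows, with its runs underlined:

$$\mathrm{rev}(\underline{\mathrm{cons}}\ X\ Xs,\ \mathrm{app}(Ys,\ \underline{\mathrm{cons}}\ X\ \underline{\mathrm{nil}}))\leftarrow\mathrm{rev}(Xs,Ys).$$

**Lemma 5.** *If a clause of a hierarchical program is used in a proof tree of $A$, then each of its runs is a substring of a term in $D(A)$.*

**Proof.** Let $[C\theta]$ be the instance used, and let $u$ be a run of $C$. Among the arguments of predicate and defined symbols that contain this run, let $t$ be the innermost. By Lemma 3, $[t\theta]\in D(A)$. By (1), the word $[t\theta]$ arises from the word $t$ by overwriting variables and subterms headed by defined symbols with their values. By the choice of $t$, the run $u$ lies outside these subterms. Hence $u$ is a substring of $[t\theta]$. □

**Theorem 1.** *If $\mathcal B$ is jointly regular, then $\mathrm{Hier}(\mathcal B,k,l,m)$ is polynomial-time learnable for all $k,l,m\ge0$, and $O\big(\frac1\varepsilon\log\frac{2n}{\varepsilon\delta}\big)$ examples suffice. In particular, this holds for every regular $\mathcal B$ in the cases of Lemma 2.*

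**Proof.** Assume $k,l\ge1$, since otherwise the class contains only the empty program.

*Marks.* After renaming variables and auxiliary predicates, all programs in the class take their marks from one finite set $K$. It consists of the punctuation, $\Delta$, $c$, $m$ variables, and at most $kl$ predicates of each arity up to $l$.

In a clause, the predicate and defined symbols with their brackets and commas contribute at most $3l$ marks, and the other punctuation at most $l+1$. The head has at most $m$ variable occurrences, and so does each of the at most $l$ maximal constructor terms in the body. A program therefore has at most $r=k(l+1)(m+4)$ marks.

*Algorithm.* A *piece* of an atom $A$ is the empty word, a letter of $K$, or a letter of $K$ followed by a substring of a term in $D(A)$. By Lemma 1, an atom of size at most $n$ has at most $q$ pieces, for a polynomial $q=q(n)$, and they can be listed in polynomial time. Given examples with atoms $A_1,\dots,A_N$, where we may assume $N\ge1$, proceed as follows.

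> Try all concatenations of $r$ pieces of the atoms $A_1,\dots,A_N$. Output the first one that is a program of the class and is consistent with the examples.

There are at most $(Nq)^r$ words to try, each of length $O(n)$. Membership in the class is a syntactic check, and Lemma 4 decides consistency. So the running time is polynomial.

*Fitting.* Delete from the target every clause that is used in no proof tree of a positive example. The remaining program is in the class, proves all positive examples, and proves no negative one. Cut its text just before each mark. By Lemma 5, this splits it into at most $r$ pieces of the examples. Padding with empty pieces shows that it is among the words tried, so the algorithm succeeds.

*PAC learning.* Run the algorithm on

$$N=\Big\lceil\frac2\varepsilon\Big(r\ln\frac{2rq}{\varepsilon}+\ln\frac1\delta\Big)\Big\rceil$$

random examples. Every word tried is named by $r$ pairs $(i,j)$, each meaning "the $j$th piece of $A_i$". Fix a name and condition on the at most $r$ examples it mentions. If it then names a program with error above $\varepsilon$, that program agrees with all the other examples with probability at most $(1-\varepsilon)^{N-r}$. Hence the output has error above $\varepsilon$ with probability at most

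$$(Nq)^r(1-\varepsilon)^{N-r}\le (Nq)^re^{r-\varepsilon N}\le\Big(\frac{2rq}\varepsilon\Big)^re^{-\varepsilon N/2}\le\delta .$$

The middle step uses $z\le e^{z-1}$ with $z=\varepsilon N/(2r)$. □

## 6. Comparison with related works

The size bound in Lemma 1 is [4, Lemma 2], and Lemma 3 is a corrected form of [4, Lemma 4]. The bottom-up test is also common to both proofs. The simplification lies in finding the candidates.

(i) The proof in [4] first bounds the constructor contexts and subterms of any head that unifies with a given atom [4, Lemma 5]. It then counts the positions, names and arguments of defined symbols, the placements of variables, and the bodies [4, Lemma 6]. Our Lemma 5 and the count of marks replace both lemmas, and Lemma 5 treats heads and bodies alike.

(ii) The candidates in [4] are specified by unifiability modulo $\mathcal B$, so a method for generating them is needed in addition to their number. Ours are generated by concatenation, and their number is immediate.

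(iii) The same description of the candidates gives the sample bound. No dimension estimate or general learnability theorem is needed.

### 6.1. The need for joint regularity

According to [4, Lemma 4], a computation from $p(t_1,\dots,t_h)$ stays within $\bigcup_iD(t_i)$. This can fail when a decreasing function combines different arguments. With constants $a,b,d$ and the single rule $f(a,b)\to d$, we have $D(a)=\{a\}$ and $D(b)=\{b\}$. Yet the clause $p(X,Y)\leftarrow p'(f(X,Y))$ leads from $p(a,b)$ to $p'(d)$.

Suppose that lemma does hold for a regular $\mathcal B$. Applying it to the clauses $p(X_1,\dots,X_j)\leftarrow p'(f(X_1,\dots,X_j))$, for $f\in\Delta_2$, shows that unions of dependent sets satisfy (D2). They always satisfy (D1), so Lemma 2(b) applies. Thus Theorem 1 covers every $\mathcal B$ for which the original proof is valid. Lemma 2(a) also closes the gap whenever a constructor has arity at least two. For the remaining signatures there is a real obstruction.

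**Theorem 2.** *There is a finite regular $\mathcal B$, with constructors of arity at most one, such that polynomial-time fitting of $\mathrm{Hier}(\mathcal B,2,6,2)$ implies $\mathrm P=\mathrm{PSPACE}$, and polynomial-time PAC learning of this class implies $\mathrm{BPP}=\mathrm{PSPACE}$.*

The proof lets a recursive clause simulate a machine, a familiar device in hardness results for learning (see [1]).

**Proof.** *The machine.* By padding, some PSPACE-complete language is decided by a deterministic linear bounded automaton. Encode its configurations as words, with the state attached to the scanned cell. A step is then a *move* $xy\to v$ on two adjacent letters, with $1\le|v|\le2$. Each pair $xy$ has at most one move, and in a non-final configuration a move applies at exactly one position.

Let every non-final configuration begin with a letter $\#$ that occurs nowhere else in it. After deciding, the machine erases its tape and finishes with $\#q_1\to\mathsf{yes}$ or $\#q_0\to\mathsf{no}$. No other move involves $\#$, $\mathsf{yes}$ or $\mathsf{no}$.

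Take six copies of the machine with disjoint alphabets $\Omega_i$, $i\in\{\pm1,\pm2,\pm3\}$. They share only the two answer letters, which lie in no $\Omega_i$. In the copies with $i<0$, exchange the answers.

*The background knowledge.* The constructors are all these letters, taken as unary symbols, and two constants $a,b$. Let $\Delta_1=\emptyset$ and $\Delta_2=\{f\}$. For all unary constructors $x,y$, the rules are

$$\begin{aligned}
f(xyZ,b)&\to v\,f(Z,b)&&\text{if }xy\to v\text{ is a move},\\
f(xyZ,b)&\to x\,f(yZ,b)&&\text{if }xy\text{ has no move},\\
f(xa,b)&\to xa,\qquad f(a,b)\to a.
\end{aligned}$$

The system terminates: interpret constants as $1$, unary constructors as $z+1$, and $f$ as $2z+z'$. It has no critical pairs, so it is confluent.

For constructor terms $s,s'$, the term $f(s,s')$ reduces to a constructor term exactly when $s$ ends in $a$ and $s'=b$. The result is computed in one pass and is no larger than $s$. On a non-final configuration, $f$ performs one step, and it fixes a final one. All subterms of a term $t\in\mathcal T(\Gamma)$ end in the same constant, so $f$ has no value on any pair of them. Hence $D(t)$ is the set of subterms of $t$, and $\mathcal B$ is regular.

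*The examples.* Given an input, let $w_i$ be its initial configuration in copy $i$. Label $A_i=c(w_ia,b)$ positive for $i>0$ and negative for $i<0$. These six examples can be written down without knowing the answer $\alpha\in\{\mathsf{yes},\mathsf{no}\}$ of the machine. They are examples of the program

$$c(\alpha X,Y)\leftarrow\ ,\qquad c(X,Y)\leftarrow c(f(X,Y),Y),$$

which lies in $\mathrm{Hier}(\mathcal B,2,6,2)$.

For $i>0$, consider the set consisting of $b$ and all terms $ua$, where $u$ is either a configuration reached from $w_i$ or a word over $\Omega_i\setminus\{\#_i\}$. This set is closed and contains the arguments of $A_i$. By Lemma 5, whose proof does not use regularity, a clause used in a proof tree of $A_i$ has all its constructors in $\Omega_i\cup\{a,b,\alpha\}$.

*Reading off the answer.* Let $P$ be any consistent program in the class. We claim that $P$ contains $\alpha$ and does not contain the other answer letter.

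Fix proof trees of $A_1,A_2,A_3$. A clause containing a letter of $\Omega_i$ can be used only in the $i$th tree. Since $P$ has at most two clauses, there is an $i$ whose tree uses only clauses with constructors in $\{a,b,\alpha\}$.

Exchanging each $\Omega_j$ with $\Omega_{-j}$, and $\mathsf{yes}$ with $\mathsf{no}$, preserves $\mathcal B$. If no clause used in the $i$th tree contained $\alpha$, this exchange would fix those clauses and give a proof tree of the negative example $A_{-i}$. So one of them contains $\alpha$.

The clause at the root does not contain $\alpha$. Indeed, all its constructors occur in its head, which has no defined symbol, and so they occur in $A_i$. These two clauses are therefore all of $P$, and neither contains the other answer letter. This proves the claim.

A fitting algorithm thus decides the language in polynomial time. A PAC learner, run on the uniform distribution on the six examples with $\varepsilon=1/7$ and $\delta=1/4$, returns a consistent program with probability at least $3/4$. This places the language in BPP. □

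## 7. Concluding remarks

The learnability of hierarchical programs follows from two facts. Proof trees of an example stay within its dependent set, and the constructor text of the clauses they use can be copied from that set. As in [4], the algorithm is an exhaustive search whose exponent depends on $k,l,m$ and $\mathcal B$. We have not tried to make this exponent small.

## References

[1] W.W. Cohen, Pac-learning recursive logic programs: negative results, J. Artificial Intell. Res. 2 (1995) 541–573.

[2] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Machine Learning 21 (1995) 269–304.

[3] M.R.K. Krishna Rao, Incremental learning of logic programs, in: Proc. ALT'95, Lecture Notes in Computer Science, Vol. 997, Springer, 1995, pp. 95–109.

[4] M.R.K. Krishna Rao, A framework for incremental learning of logic programs, Theoret. Comput. Sci. 185 (1997) 191–213.

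[5] M.R.K. Krishna Rao, A. Sattar, Polynomial-time learnability of logic programs with local variables from entailment, Theoret. Comput. Sci. 268 (2001) 179–198.

[6] N. Littlestone, M. Warmuth, Relating data compression and learnability, manuscript, University of California, Santa Cruz, 1986.

[7] S. Miyano, A. Shinohara, T. Shinohara, Which classes of elementary formal systems are polynomial-time learnable?, in: Proc. ALT'91, 1991, pp. 139–150.

[8] S. Miyano, A. Shinohara, T. Shinohara, Polynomial-time learning of elementary formal systems, New Generation Comput. 18 (2000) 217–242.

[9] B.K. Natarajan, Machine Learning: A Theoretical Approach, Morgan Kaufmann, 1991.

[10] T. Shoudai, S. Matsumoto, Y. Suzuki, T. Uchida, Distributional learning of graph languages generated by fixed-interface clause systems, arXiv:2604.26333, 2026.

[11] A. Yamamoto, Learning logic programs using definite equality theories as background knowledge, IEICE Trans. Inform. Systems E78-D (1995) 539–544. Earlier version in: Proc. ALT'93, pp. 111–122.
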